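\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ox}{\overline{\mathbf{x}}}
\newcommand{\om}{\overline{\mathbf{m}}}
\newcommand{\ow}{\overline{\bm{\omega}}}
\newcommand{\oz}{\overline{\mathbf{z}}}
\newcommand{\oL}{\overline{\mathbf{L}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Gc}{\mathbf{G}_{\rm c}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A Direct Energy Proof of Convergence for Distributed SCAD-Regularized Neurodynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Li, Guo, and Meng for a two-timescale neurodynamic system that solves distributed least squares with a mollified smoothly clipped absolute deviation (SCAD) penalty. Their theorem places the trajectory in an $O(\sqrt{\epsilon_1})$-neighborhood of an equilibrium by singular perturbation analysis. Here one energy identity and one cross term take the place of that analysis. They also give more: the whole state converges exponentially to the equilibrium itself, from time zero, with an explicit rate and an explicit range of $\epsilon_1$. The gain hypothesis of the original theorem is not needed. This matters, because we also show that no choice of parameters satisfies it.
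\end{abstract}

\section{Introduction}

Sparse least squares is commonly regularized by the $\ell_1$ norm~\cite{tibshirani}, which shrinks large coefficients along with small ones. The smoothly clipped absolute deviation (SCAD) penalty~\cite{fanli} avoids this shrinkage but is neither smooth nor convex. When the measurements are spread over a network, the agents must also agree on a solution through local communication.

Momentum-based multi-agent systems have been developed for distributed nonconvex problems~\cite{xia}. For SCAD, Li, Guo, and Meng~\cite{lgm} mollify the penalty and use a system with a slow state and fast momentum and multiplier variables. Their main result~\cite[Theorem~3]{lgm} bounds the eventual distance to an equilibrium by $O(\sqrt{\epsilon_1})$, where $\epsilon_1$ is the fast time constant. The argument bounds the state and multiplier errors by the momentum on a slow manifold, transfers these bounds to the trajectory by Tikhonov's theorem, and inserts them in a Lyapunov estimate. We know of no other proof. The textbook alternative~\cite[Sec.~11.5]{khalil} would also construct the slow manifold, and then combine separate Lyapunov functions for the reduced and boundary-layer systems.

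Convex primal--dual dynamics offer a shorter route. Up to a rescaling of time and the form of the augmentation term, the system of~\cite{lgm} is the second-order primal, first-order dual system of He, Hu, and Fang~\cite{hhf}. The energy used below is theirs; with constant coefficients they derive from it an ergodic $O(1/t)$ rate for convex problems. Adding a primal--dual cross term to obtain exponential decay is also a known device, used by Qu and Li~\cite{quli} for first-order dynamics. Yi \emph{et al.}~\cite{yi} prove exponential convergence of a related second-order network with convex costs. Shi \emph{et al.}~\cite{extra} use the Laplacian to supply the curvature that individual agents lack. Our part is to show that these ideas apply locally to the SCAD system and give estimates that are uniform as $\epsilon_1\to0$. The paper makes three contributions.
\begin{enumerate}
\item The convergence theorem of~\cite{lgm} is proved by elementary calculus (Theorem~\ref{thm:source}). The proof uses no slow manifold, no singular perturbation theorem, and no lemma of~\cite{lgm}.
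\item The same computation removes the $O(\sqrt{\epsilon_1})$ residual and covers all $t\ge0$, at a rate that does not depend on $\epsilon_1$ once $\epsilon_1$ is small (Theorem~\ref{thm:exp}).
\item The gain hypothesis of~\cite{lgm} is dropped. As printed it is never satisfied (Remark~\ref{rem:gain}). Our proof makes no use of this fact and applies to every positive damping coefficient.
\end{enumerate}

Section~\ref{sec:problem} fixes notation. Section~\ref{sec:system} recalls the system and proves the one property of SCAD that is needed. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Description and Preliminaries}
\label{sec:problem}

Each of $N\ge2$ agents holds data $(\bA_i,\mathbf{b}_i)$. Together they seek a solution of
\[
\min_{\bx\in\mathbb{R}^n}\ \frac12\sum_{i=1}^N\|\bA_i\bx-\mathbf{b}_i\|^2+\sum_{j=1}^n p_\lambda(x_j).
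\]
For $\lambda>0$ and $a>2$, the SCAD penalty $p_\lambda$ is the continuous even function with $p_\lambda(0)=0$ and
\[
p_\lambda'(s)=\min\Bigl\{\lambda,\frac{\max\{a\lambda-s,0\}}{a-1}\Bigr\},\qquad s>0.
\]

Norms are Euclidean or spectral, and an overline denotes stacking over the agents, as in $\ox=\col(\bx_1,\dots,\bx_N)$. Let $\mathbf{L}$ be the Laplacian of the undirected communication graph and put $\oL=\mathbf{L}\otimes\mathbf{I}_n$. For a connected graph, the null space of $\oL$ consists of the vectors $\mathbf{1}_N\otimes\bv$, and its range consists of the vectors whose $N$ blocks sum to zero. The pseudoinverse $\oL^\dagger$ has norm $1/\lambda_2$, where $\lambda_2$ is the least positive eigenvalue of $\mathbf{L}$. The matrix $\oL^\dagger\oL=\oL\,\oL^\dagger$ is the orthogonal projection onto the range.

\section{SCAD Mollification and the Neurodynamic System}
\label{sec:system}

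Let $\rho(s)=c\,e^{1/(s^2-1)}$ for $|s|<1$ and $\rho(s)=0$ otherwise, with $c$ chosen so that $\int\rho=1$. Following~\cite{lgm}, for $\varepsilon>0$ set $\rho_\varepsilon(s)=\rho(s/\varepsilon)/\varepsilon$, $q_\varepsilon=\rho_\varepsilon*p_\lambda'$, and
\[
f_i(\bx)=\frac12\|\bA_i\bx-\mathbf{b}_i\|^2+\frac1N\sum_{j=1}^n\int_0^{|x_j|}q_\varepsilon(s)\,ds.
\]
Since $q_\varepsilon$ is smooth and odd, the absolute value can be omitted and $f_i$ is smooth. With
\[
\Psi(\ox)=\sum_{i=1}^N f_i(\bx_i)+\frac12\ox\tr\oL\ox,
\]
the system of~\cite{lgm} for $\oz=\col(\om,\ox,\ow)$ is
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
\epsilon_1\dot{\om}&=-\eta\om-\nabla\Psi(\ox)-\oL\ow,\\
\epsilon_2\dot{\ox}&=\om,\\
\epsilon_1\dot{\ow}&=\oL(\om+\ox),
\end{aligned}
\right.
\end{equation}
where $\epsilon_1,\epsilon_2,\eta>0$.

Assume that the graph is connected \textbf{(C1)}, and let $\oz^*$ be an equilibrium. Then \eqref{eq:system} gives
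\begin{equation}
\label{eq:equil}
\om^*=\mathbf{0},\quad \ox^*=\mathbf{1}_N\otimes\bx^*,\quad \nabla\Psi(\ox^*)+\oL\ow^*=\mathbf{0}.
\end{equation}
A common vector may be added to all $\bm\omega_i^*$, and $\sum_i\bm\omega_i$ is conserved by~\eqref{eq:system}. As in the proof of~\cite[Lemma~3]{lgm}, $\ow^*$ is therefore the multiplier with $\sum_i\bm\omega_i^*=\sum_i\bm\omega_i(0)$.

Let $I_1$ be the support of $\bx^*$ and $I_0$ its complement. The remaining conditions are as follows.
\begin{itemize}
\item \textbf{(C2)} For some $\delta>0$, $|x_j^*|\ge a\lambda+\delta$ for all $j\in I_1$. The matrix $\mathbf{H}_{I_1}=[\frac1N\sum_i\bA_i\tr\bA_i]_{I_1,I_1}$ is positive definite.
\item \textbf{(C3)} $\varepsilon\le\delta$.
\item \textbf{(C4)} $\|\ox(0)-\ox^*\|\le r$, where $r>0$ is sufficiently small and independent of $\epsilon_1$.
\end{itemize}
Conditions (C2) and (C3) are the hypotheses of~\cite[Theorem~2]{lgm}, less a second upper bound on $\varepsilon$ that we do not need. In~\cite{lgm} the smallness of $r$ is expressed by placing the ball in $\mathbf{1}_N\otimes\mathcal{X}$ for an unspecified neighborhood $\mathcal{X}$ of $\bx^*$. No ball lies in that set, so we keep the small ball and do not require initial consensus. An admissible $r$ is given in the proof of Theorem~\ref{thm:source}. The values $\om(0)$ and $\ow(0)$ are arbitrary.

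The penalty enters the analysis only through the next lemma, which concerns
\[
\varphi(\by)=\Psi(\ox^*+\by)-\Psi(\ox^*)-\nabla\Psi(\ox^*)\tr\by .
\]

\begin{lemma}
\label{lem:convex}
Under \textbf{(C1)}--\textbf{(C3)}, there are $\sigma,\ell,R>0$, independent of $\epsilon_1,\epsilon_2,\eta$, such that for $\|\by\|\le R$,
\begin{equation}
\label{eq:convex}
\begin{gathered}
\by\tr\nabla\varphi(\by)\ge\sigma\|\by\|^2,\qquad \|\nabla\varphi(\by)\|\le\ell\|\by\|,\\
0\le\varphi(\by)\le\tfrac{\ell}{2}\|\by\|^2 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
The smooth function $q_\varepsilon$ vanishes for $|s|\ge a\lambda+\varepsilon$, so $q_\varepsilon'(x_j^*)=0$ for $j\in I_1$. Also
\[
q_\varepsilon'(0)=-2\int_0^\varepsilon\rho_\varepsilon'(s)\,p_\lambda'(s)\,ds>0,
\]
because on $(0,\varepsilon)$ we have $\rho_\varepsilon'<0$ and $p_\lambda'\ge0$, with $p_\lambda'=\lambda$ near $0$. The quadratic form of $\nabla^2\varphi(\mathbf{0})$ at $\overline{\bv}$ is thus a sum of three nonnegative terms,
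\[
\overline{\bv}\tr\oL\overline{\bv}+\frac{q_\varepsilon'(0)}{N}\sum_i\|(\bv_i)_{I_0}\|^2+\sum_i\|\bA_i\bv_i\|^2 .
\]
Suppose it vanishes. The first term makes all $\bv_i$ equal, the second makes them zero on $I_0$, and the third then makes them zero on $I_1$, since $\mathbf{H}_{I_1}\succ0$. Hence $\nabla^2\varphi(\mathbf{0})\succ0$. By continuity, $\sigma\mathbf{I}\preceq\nabla^2\varphi\preceq\ell\mathbf{I}$ on a ball $\|\by\|\le R$ for some $\sigma,\ell,R>0$. Integrating along rays from $\varphi(\mathbf{0})=0$ and $\nabla\varphi(\mathbf{0})=\mathbf{0}$ gives~\eqref{eq:convex}.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}

We first prove exponential convergence and then read off the theorem of~\cite{lgm}. Put $\kappa=\epsilon_1/\epsilon_2$ and
\[
\by=\ox-\ox^*,\qquad \bw=\ow-\ow^*,\qquad \bp=\col(\om,\bw).
\]
By the choice of $\ow^*$, the vector $\bw$ stays in the range of $\oL$. We measure the error by
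\[
D=\|\by\|^2+\frac{\kappa}{\eta}\|\bp\|^2
\]
and use the constants
\begin{align*}
M&=5+\frac{\eta^2+\ell^2}{\lambda_2^2}, & \theta&=\frac{\min\{\sigma,\eta\}}{M},\\
K&=\frac{16(\ell+\eta)}{\eta}, & \nu&=\min\Bigl\{\frac{\sigma}{4(\ell+\eta)\epsilon_2},\frac{\theta}{8\epsilon_1}\Bigr\}.
\end{align*}

\begin{theorem}
\label{thm:exp}
Suppose \textbf{(C1)}--\textbf{(C3)} hold, $0<\epsilon_1\le\eta\epsilon_2/2$, and $KD(0)<R^2$. Then the solution of~\eqref{eq:system} exists for all $t\ge0$, and
\begin{equation}
\label{eq:exp}
D(t)\le K D(t_0)\,e^{-2\nu(t-t_0)},\qquad t\ge t_0\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Let a prime denote $\epsilon_2\,d/dt$. Put $\bu=\om+\by$ and $\beta=\eta-\kappa\in[\eta/2,\eta)$. By~\eqref{eq:equil}, the system becomes
\begin{equation}
\label{eq:error}
\by'=\om,\quad \kappa\bu'=-\beta\om-\nabla\varphi-\oL\bw,\quad \kappa\bw'=\oL\bu,
\end{equation}
where $\nabla\varphi=\nabla\varphi(\by)$. Define $W=E+\theta S$, with
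\begin{align*}
E&=\varphi(\by)+\frac\beta2\|\by\|^2+\frac\kappa2\bigl(\|\bu\|^2+\|\bw\|^2\bigr),\\
S&=\kappa\,\bu\tr\oL^\dagger\bw .
\end{align*}
The two terms containing $\oL$ cancel in $E'$, which leaves
\begin{equation}
\label{eq:energy}
\begin{aligned}
E'&=(\nabla\varphi+\beta\by)\tr\om-(\om+\by)\tr(\beta\om+\nabla\varphi)\\
&=-\beta\|\om\|^2-\by\tr\nabla\varphi .
\end{aligned}
\end{equation}

Assume for now that $\|\by\|\le R$. The cross term $S$ supplies the dissipation in $\bw$ that \eqref{eq:energy} lacks. By \eqref{eq:error}, \eqref{eq:convex}, and the Young and Cauchy--Schwarz inequalities,
\begin{align*}
S'&=-\|\bw\|^2-(\beta\om+\nabla\varphi)\tr\oL^\dagger\bw+\bu\tr\oL^\dagger\oL\bu\\
&\le-\frac12\|\bw\|^2+\frac{(\eta\|\om\|+\ell\|\by\|)^2}{2\lambda_2^2}+\|\om+\by\|^2\\
&\le-\frac12\|\bp\|^2+\frac M2\bigl(\|\om\|^2+\|\by\|^2\bigr).
\end{align*}
Since $E'\le-\frac\eta2\|\om\|^2-\sigma\|\by\|^2$ and $\theta M=\min\{\sigma,\eta\}$,
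\begin{equation}
\label{eq:decay}
W'\le-\frac\sigma2\|\by\|^2-\frac\theta2\|\bp\|^2 .
\end{equation}

Next we compare $W$ with $D$. From $M\ge2\eta/\lambda_2$ we get $\theta\le\lambda_2/2$, so $|\theta S|\le\frac\kappa4(\|\bu\|^2+\|\bw\|^2)$. Now use $\kappa\le\eta/2$, with $\|\om\|^2\le2\|\bu\|^2+2\|\by\|^2$ for the lower bound and $\|\bu\|^2\le2\|\om\|^2+2\|\by\|^2$ for the upper bound:
\begin{equation}
\label{eq:compare}
\begin{aligned}
W&\ge\frac\eta4\|\by\|^2+\frac\kappa4\bigl(\|\bu\|^2+\|\bw\|^2\bigr)\ge\frac\eta8D,\\
W&\le(\ell+\eta)\|\by\|^2+2\kappa\|\bp\|^2\le2(\ell+\eta)D .
\end{aligned}
\end{equation}

By \eqref{eq:decay} and the first upper bound in~\eqref{eq:compare}, $dW/dt\le-2\nu W$. Integrating and applying \eqref{eq:compare} proves \eqref{eq:exp} for as long as $\|\by\|\le R$. The trajectory starts inside this ball, and while it remains there $\|\by\|^2\le D\le KD(0)<R^2$. It therefore never reaches the boundary. The state is bounded, so the solution is global.
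\end{proof}

We now state the theorem of~\cite{lgm}. It involves a nonnegative Lyapunov function $V$, positive constants $c_0,c_\omega,k_1,l_5,\gamma$, and a number $\zeta$ assumed positive. Their values play no role in our proof. Given $c_1,c_2,c_3>0$, the remaining constants are
\begin{align*}
\Gc&=\begin{bmatrix}-\eta\mathbf{I}&-\oL\\ \oL&\mathbf{0}\end{bmatrix},\qquad l_2=\|\Gc\tr\Gc+\mathbf{I}\|,\\
k_2&=l_2(c_3+c_\omega c_2)^2+c_1^2,\\
l_6&=l_5+c_1^2/(2\gamma\epsilon_2)+\zeta k_2/k_1,\\
c_z&=2(1+2c_0^2+2c_\omega^2)l_6/\zeta+2c_1^2+2(c_3+c_\omega c_2)^2 .
\end{align*}
In~\cite{lgm}, $\zeta$ is given by a particular formula; here it may be any positive number. The time $T$ is chosen after $\epsilon_1$, as it is where it arises in the proof of~\cite[Lemma~2]{lgm}.

\begin{theorem}[{cf.~\cite[Theorem~3]{lgm}}]
\label{thm:source}
Suppose \textbf{(C1)}--\textbf{(C4)} hold, and fix any $\eta,\epsilon_2,c_1,c_2,c_3>0$. There is $\epsilon_1^*>0$ such that each $\epsilon_1\in(0,\epsilon_1^*)$ admits a finite $T\ge0$ for which
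\begin{align}
\|\oz(t)-\oz^*\|&\le\sqrt{c_z}\sqrt{\epsilon_1},\label{eq:z}\\
\|\ox(t)-\ox^*\|&\le\sqrt{2V(T)}\,e^{-\frac{\zeta}{2k_1}(t-T)}+\sqrt{\frac{2k_1l_6}{\zeta}}\sqrt{\epsilon_1}\label{eq:x}
\end{align}
hold for all $t\ge T$ and every $\zeta>0$. Moreover, $\oz(t)$ converges to $\oz^*$ exponentially at rate $\nu$, and \eqref{eq:exp} holds.
\end{theorem}

\begin{proof}
Take any $r<R/\sqrt K$ in (C4) and set
\[
\epsilon_1^*=\eta\epsilon_2\min\Bigl\{\frac12,\frac{R^2/K-r^2}{\|\bp(0)\|^2}\Bigr\},
\]
omitting the second entry if $\bp(0)=\mathbf{0}$. For $\epsilon_1<\epsilon_1^*$ we have $KD(0)<R^2$, so Theorem~\ref{thm:exp} gives
\[
\|\oz(t)-\oz^*\|^2\le\frac\eta\kappa D(t)\le\frac{\eta\epsilon_2R^2}{\epsilon_1}e^{-2\nu t}.
\]
This is at most $c_1^2\epsilon_1$ for
\[
t\ge T=\max\Bigl\{0,\frac1{2\nu}\ln\frac{\eta\epsilon_2R^2}{c_1^2\epsilon_1^2}\Bigr\}.
\]
Both \eqref{eq:z} and \eqref{eq:x} follow, since $c_z\ge c_1^2$ and $k_1l_6/\zeta\ge k_2\ge c_1^2$.
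\end{proof}

After time $T$ the residual term in \eqref{eq:x} already bounds the error, which is why any $\zeta>0$ is allowed. The information about speed is in~\eqref{eq:exp}. It yields $\|\by(t)\|\le\sqrt{KD(t_0)}\,e^{-\nu(t-t_0)}$, an estimate of the form \eqref{eq:x} with any starting time and no residual. The following remarks compare the result with~\cite{lgm}; none is used in the proofs above.

\begin{remark}
\label{rem:gain}
The gain hypothesis of~\cite{lgm} is
\[
\zeta=\frac{\eta-l_4}{\epsilon_1}-\frac{c_0+\gamma/2}{\epsilon_2}>0,\qquad l_4=\tfrac32l_2l_3(1+c_\omega)c_0 .
\]
Here, for a Lipschitz constant $l>0$ and a growth constant $\mu>0$,
\begin{gather*}
c_0=\sqrt{1+(\eta+l)^2/\mu^2},\qquad c_\omega=1+(\eta+lc_0)/\lambda_2,\\
l_3=\bigl(l^2+\|\oL\|^2\bigr)^{1/2}.
\end{gather*}
All three are at least $1$. Since $-\eta\mathbf{I}$ is a block of $\Gc$, we also have $l_2\ge1+\eta^2\ge2\eta$. Thus $l_4\ge6\eta$, and this $\zeta$ is always negative. The printed theorem is therefore vacuous, and its formula for $\zeta/(2k_1)$ gives no decay rate. Theorem~\ref{thm:source} establishes its conclusions without the hypothesis and supplies the positive rate $\nu$.
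\end{remark}

\begin{remark}
The order $T=O(\ln(1/\epsilon_1))$ cannot be improved for any fixed initial state in Theorem~\ref{thm:source} with $\by(0)\ne\mathbf{0}$. To see this, let $\bm\Pi=\mathbf{I}-\oL^\dagger\oL$ and, in the manner of the usual slow--fast decoupling~\cite{kko}, put
\[
\bm\xi=\by+\kappa\bigl(\bm\Pi\om/\eta-\oL^\dagger\bw\bigr).
\]
Then \eqref{eq:system} gives $\bm\xi'=-\bm\Pi\nabla\varphi/\eta-(\mathbf{I}-\bm\Pi)\by$. Since $D\le R^2$, we have $\|\bm\xi-\by\|\le d:=(1/\eta+1/\lambda_2)R\sqrt{\eta\kappa}$. Hence $\|\bm\xi'\|\le h(\|\bm\xi\|+d)$ with $h=1+\ell/\eta$, and $(\|\bm\xi\|+d)e^{ht/\epsilon_2}$ is nondecreasing. It follows that
\[
\|\by(t)\|\ge\|\by(0)\|e^{-ht/\epsilon_2}-2d,\qquad d=O(\sqrt{\epsilon_1}).
\]
Reaching an $O(\sqrt{\epsilon_1})$-neighborhood thus takes time at least $\frac{\epsilon_2}{2h}\ln(1/\epsilon_1)-O(1)$. In particular, $T$ must depend on $\epsilon_1$, and $\ox$ cannot approach that neighborhood at a rate of order $1/\epsilon_1$.
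\end{remark}

\begin{remark}
The boundary layer can be recovered afterwards. We have $\kappa\bp'=\Gc\bp+\mathbf{g}(\by)$ with $\mathbf{g}=\col(-\nabla\varphi,\oL\by)$. Restrict $\Gc$ to $\mathbb{R}^{Nn}\times\operatorname{range}\oL$. Its eigenvalues there are $-\eta$ and the roots of $s^2+\eta s+\lambda_k^2$, for the positive eigenvalues $\lambda_k$ of $\mathbf{L}$. Their largest real part is therefore some $-\alpha<0$. The deviation $\mathbf{e}=\bp+\Gc^{-1}\mathbf{g}(\by)$ from the slow manifold satisfies $\epsilon_1\dot{\mathbf{e}}=\Gc\mathbf{e}+O(\kappa\|\om\|)$, and $\kappa\|\om\|\le R\sqrt{\eta\kappa}$ by Theorem~\ref{thm:exp}. For each $\alpha_0\in(0,\alpha)$, variation of constants gives
\[
\|\mathbf{e}(t)\|\le C\bigl(\|\mathbf{e}(0)\|e^{-\alpha_0t/\epsilon_1}+\sqrt{\epsilon_1}\bigr),\qquad t\ge0,
\]
with $C$ independent of $\epsilon_1$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

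This paper derived the convergence theorem for the distributed SCAD neurodynamic system from local strong convexity, the energy of He, Hu, and Fang, and one cross term. The fast variables carry the weight $\epsilon_1/\epsilon_2$ in that energy, so one estimate handles both the initial transient and the slow phase. It gives exponential convergence to the equilibrium for every positive damping coefficient. Like the original theorem, the result is local in $\ox(0)$ and concerns only the inner system; no claim is made about the outer particle swarm search of~\cite{lgm}.

\end{document}
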